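# Producing prescribed strata using enlarged ranked sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Frey and Ozturk (2011) found constraints on the strata obtained by ranking sets of $m$ independent units, and they showed that the constraints are sufficient at any single point. We ask how many units a ranker must see to produce entire in-stratum distributions that satisfy the constraints on every event. Although $m$ units may be too few, we prove that $9m$ always suffice, for every $m$ and every population. A single randomized rule, which may use the values of the units, selects $m$ of them with exactly the prescribed distributions and leaves the rest unranked. Only two simple consequences of the constraints are needed, and these determine the smallest possible set size for any strata to within a factor of 9. For these two conditions, the factor cannot be less than 3.146. Leaving units unranked is essential: if every unit must be placed in one of $m$ equal groups, then order $m\log m$ units can be necessary.

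**Keywords** Border's theorem · Imperfect rankings · Judgment post-stratification · Optimal matching · Ranked-set sampling

## 1 Introduction

Ranked-set sampling (RSS), which goes back to McIntyre (1952), uses cheap comparisons to reduce the need for expensive measurements. One draws sets of $m$ independent units, ranks each set, and measures one unit of a specified rank from each. In judgment post-stratification (JPS), introduced by MacEachern et al. (2004), one measures a simple random sample and ranks each measured unit against $m-1$ others. In both schemes, the ranks act as strata. Since any rank may turn up in JPS, one ranking process must generate all $m$ strata at once.

The in-stratum distributions depend on how the ranking is done, and models for them have been proposed by Dell and Clutter (1972), Bohn and Wolfe (1994), and Fligner and MacEachern (2006). Frey and Ozturk (2011) determined what can be said at a point without any model. The vector of in-stratum cumulative distribution function values must be majorized by the corresponding vector for true order statistics, and every such vector is produced by some ranker.

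The ranker in their converse depends on the chosen point. Thus, strata may satisfy the constraints everywhere without being produced by any one ranker. In this paper, we measure this gap in sampling units. If $m$ strata satisfy the constraints, how large must a set be for one rule to select $m$ different units with exactly those distributions?

The closest earlier work comes from auction theory, where units are bidders and ranks are items. Border (1991) solved the problem for one stratum. Applying his theorem to a separate set for each stratum shows that $m^2$ units suffice. For several items and general independent bidders, Gopalan et al. (2018) gave complexity-theoretic evidence that no simple exact characterization exists. Cai et al. (2012) gave approximate algorithmic characterizations, and Valenzuela-Stookey (2022) gave necessary conditions that become sufficient when all assignment probabilities are halved. Repeating a partial assignment on fresh sets can reduce the error to $\varepsilon$, but it multiplies the number of units by order $\log(1/\varepsilon)$.

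We show that the error can be removed entirely at the price of a constant factor. This replaces the bound $m^2$ by $9m$, which has the best possible order. We know of no earlier exact result with a factor that is free of both $m$ and the distributions.

We state the constraints in Sect. 2 and prove the main theorem in Sect. 3. In Sect. 4, we bound the factor from below. In Sect. 5, we give an example showing that some units must be left unranked. We conclude in Sect. 6, and one calculation is deferred to the appendix.

## 2 The constraints

In this section, we define the problem and reduce it to an inequality for optimal assignments. Let $F$ be a population distribution on an arbitrary measurable space, and let $F_1,\dots,F_m$ be distributions on the same space, which we call *strata*.

A *rule* with set size $N\ge m$ looks at independent values $X_1,\dots,X_N$ from $F$ and gives the labels $1,\dots,m$ to $m$ different units. Rules may be randomized, so rankings by eye or by concomitant variables are included. The strata are *attainable* with set size $N$ if, under some rule, the unit labeled $i$ has distribution $F_i$ for every $i$. They are then also attainable with any larger set size. We write $M^*$ for the smallest such $N$, with $M^*=\infty$ if there is none.

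Suppose that the strata are attainable with set size $M$. For an event $A$ and a set of labels $I$, the number of units that lie in $A$ and have a label in $I$ is at most $|I|$. It is also at most the number $S$ of units in $A$. Thus,

$$
\sum_{i\in I}F_i(A)\le E\min\{|I|,S\},\qquad S\sim \mathrm{Binomial}(M,F(A)). \tag{1}
$$

When $M=m$ and $A$ is a half-line, this is Theorem 1 of Frey and Ozturk (2011). We impose (1) for all $I$ and $A$. Applying it to one label and the complement of $A$, and then to all labels and $A$, gives

$$
F_i(A)\ge F(A)^M\quad\text{for all } i \text{ and } A, \tag{2}
$$

$$
\sum_{i=1}^mF_i(A)\le MF(A)\quad\text{for all }A. \tag{3}
$$

Condition (3) implies that $m\le M$ and that the strata have densities $f_i$ with respect to $F$ satisfying $\sum_i f_i\le M$. When $M=m$, it says that the strata average to $F$. We write $M_0$ for the smallest integer $M$ satisfying (2) and (3), again allowing $\infty$. Then $M_0\le M^*$.

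*Example 1* Let $F$ be uniform on three points $a,b,c$, and let
$$
F_1=(19,1,7)/27,\qquad F_2=(7,19,1)/27,\qquad F_3=(1,7,19)/27.
$$
For every event, the three probabilities are a permutation of $P(S\ge1)$, $P(S\ge2)$, and $P(S\ge3)$, with $M=3$. Thus, (1) holds. With set size 3, however, $F_2(b)=19/27$ forces label 2 to go to a $b$ whenever one is present. Also, $F_3(a)=1/27$ forces label 3 to avoid $a$ whenever possible. In the set $(a,a,b)$, both labels need the same unit. Hence $M^*>3$.

To prove attainability, we use a standard separation argument. Here $\pi$ runs over the one-to-one maps from $\{1,\dots,m\}$ to $\{1,\dots,N\}$.

**Lemma 1** *Assume that the strata have bounded densities with respect to $F$. Suppose that for all bounded nonnegative measurable costs $c_1,\dots,c_m$,*
$$
E\min_\pi\sum_{i=1}^m c_i(X_{\pi(i)})\le\sum_{i=1}^m\int c_i\,dF_i. \tag{4}
$$
*Then the strata are attainable with set size $N$.*

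*Proof* A rule is a vector of nonnegative functions $q_\pi(x_1,\dots,x_N)$ that sum to 1. These vectors form a weakly compact convex set in a finite product of copies of $L^2(F^N)$. The densities of the labeled units depend linearly and continuously on the rule. The attainable density vectors therefore form a closed convex subset of $L^2(F)^m$.

If $(f_1,\dots,f_m)$ is outside this subset, then a separating hyperplane gives $c_i\in L^2(F)$ that violate (4). Both sides of (4) are continuous in the costs, so we may take the costs to be bounded. Adding constants makes them nonnegative, which contradicts the assumption. □

## 3 A sufficient set size

In this section, we prove that (2) and (3) imply (4) with $N=9M$. We first give each label an order in which to search the units. We then show that all of the labels can search the same sample without interfering too much. Throughout, we set
$$
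\beta=5M/2.
$$

The first lemma constructs the search order $T$. Part (a) limits the demand that a label places on any part of the population, and part (b) says that units found early are cheap.

**Lemma 2** *Let $G$ be a distribution with density $g$ with respect to $F$, and assume that $G(A)\ge F(A)^M$ for all $A$. Let $c$ be a bounded measurable function, and put $p(x)=G\{c\ge c(x)\}$. Let $X,U,V$ be independent, with $X\sim F$ and with $U,V$ uniform on $(0,1)$. Then there is a function $T=T(X,U,V)$, uniformly distributed on $(0,1)$, such that*

*(a) $E\left[\beta e^{-\beta T}\mathbf 1\{T<1/3\}\mid X=x\right]\le 2g(x)$, and*

*(b) $p(X)\ge e^{-\beta T}$ whenever $T<1/3$.*

*Proof* Define the score
$$
Z=\min\left\{p(X),\left(\frac{g(X)}{\beta U}\right)^2\right\},
$$
and let $K(s)=P(Z>s)$. We first show that
$$
\beta K(s)\ge\log(1/s)\qquad\text{for } e^{-\beta/3}\le s\le1. \tag{5}
$$

Let $B=\{p>s,\ g\ge\beta\sqrt s\}$, and let $v=G(B^c)$. Since $p$ is an upper tail probability under $G$, we have $G\{p\le s\}\le s$. Thus,
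$$
\beta K(s)=\int_{\{p>s\}}\min\{\beta,g/\sqrt s\}\,dF
\ge\beta F(B)+\frac{(v-s)_+}{\sqrt s}.
$$
If $F(B)\ge1/3$, then (5) follows. Otherwise, since $1-x\ge e^{-5x/4}$ on $[0,1/3]$,
$$
v\ge(1-F(B))^M\ge e^{-\beta F(B)/2}.
$$
Hence $\beta F(B)\ge2\log(1/v)$, which gives (5) if $v\le\sqrt s$. If $v>\sqrt s$, then the inequality $x-1/x\ge2\log x$ for $x\ge1$ gives
$$
\frac{v-s}{\sqrt s}\ge\frac v{\sqrt s}-\frac{\sqrt s}{v}\ge2\log\frac v{\sqrt s}.
$$
Adding the two bounds proves (5).

We search in decreasing order of $Z$, using $V$ to break ties. That is, we set
$$
T=K(Z)+V\{K(Z-)-K(Z)\},
$$
which is uniform on $(0,1)$. We claim that $Z\ge e^{-\beta T}$ whenever $T<1/3$. If not, then $s=\max\{Z,e^{-\beta/3}\}$ is less than $e^{-\beta T}$, and (5) gives the contradiction $T\ge K(Z)\ge K(s)>T$.

Part (b) follows because $p(X)\ge Z$. The expectation in (a) is at most
$$
\beta\int_0^\infty\min\left\{1,\left(\frac{g(x)}{\beta u}\right)^2\right\}du=2g(x),
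$$
which proves the lemma. □

We next let the labels compete for a Poisson number of units, with mean $9M$. In addition to its value $X$, each unit carries independent marks $(U_i,V_i,C_i)$ for $i=1,\dots,m$. Here $U_i$ and $V_i$ are uniform on $(0,1)$, and $C_i$ is 0 or 1 with equal probability. Suppose that each $T_i=T_i(X,U_i,V_i)$ is uniform on $(0,1)$, and define
$$
\ell_i(x)=E\left[\beta e^{-\beta T_i}\mathbf 1\{T_i<1/3\}\mid X=x\right].
$$

Call a unit *free* if it has no label yet. Call it *eligible* for label $k$ if it is free, $C_k=1$, and $T_k<1/3$. For $k=1,\dots,m$ in turn, we give label $k$ to the eligible unit with the smallest $T_k$, if there is one.

Thinning candidates by coin flips is familiar from contention resolution (Chekuri et al. 2014). Here we must also control rare shortages, including those caused by long chains of displaced labels. We do this by bounding a generating function for the number of free units in every event that can matter later.

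**Lemma 3** *Assume that $\sum_i\ell_i\le2M$ almost everywhere. Then, for every $k$ and $0\le t\le1/3$, label $k$ goes to a unit with $T_k<t$ with probability at least $1-e^{-\beta t}$.*

*Proof* Let $\mu$ be the distribution of a marked unit, and let $\xi_k(A)$ be the number of free units in $A$ after step $k$. Define
$$
\sigma_k(A)=\int_A\Big(\frac{9M}2-\sum_{i\le k}\ell_i(x)\Big)d\mu.
$$
By assumption, $\sigma_k\ge\beta\mu$. We show by induction that
$$
E\,2^{-\xi_k(A)}\le e^{-\sigma_k(A)} \tag{6}
$$
for every event $A$ that depends only on $X$ and the marks with index greater than $k$. For $k=0$, equality holds by the formula for the Poisson generating function.

Suppose that (6) holds for $k-1$. Let $\tau_i$ be the value of $T_i$ selected at step $i$, or $1/3$ if no unit was selected. Step $i$ reveals only the free units in $\{C_i=1,T_i\le\tau_i\}$. Given the first $k-1$ selections, the free units therefore form a Poisson process. Its intensity $\Lambda$ is $9M\mu$ restricted to the complement of the revealed regions. These regions do not involve $C_k$, so the coin $C_k$ remains fair under $\Lambda$.

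Let $A$ depend only on $X$ and the marks with index greater than $k$. Let $J$ indicate that label $k$ goes to a unit in $A$. Then
$$
2^{-\xi_k(A)}=2^{-\xi_{k-1}(A)}(1+J). \tag{7}
$$
Write $D_t=\{T_k<t\}$ and $a(t)=\mu(A\cap D_t)$.

Condition on the first $k-1$ selections. Weighting the Poisson law by $2^{-\xi_{k-1}(A)}$ gives $e^{-\Lambda(A)/2}$ times a new Poisson law, whose intensity is halved on $A$ and unchanged elsewhere. Under the new law, let $\tau$ be the smallest $T_k$ among eligible units in $A$, with $\tau=\infty$ if there are none. Since $9M/4\le\beta$, we have for $t<1/3$ that
$$
P(\tau\le t)=1-e^{-\Lambda(A\cap D_t)/4}\le1-e^{-\beta a(t)}.
$$
Given $\tau=t$, we have $J=1$ exactly when $D_t\setminus A$ contains no eligible unit. This has probability $e^{-\Lambda(D_t\setminus A)/2}$, which is nonincreasing in $t$. We therefore obtain an upper bound by replacing the distribution function of $\tau$ with $1-e^{-\beta a(t)}$. Restoring the factor $e^{-\Lambda(A)/2}$ and removing the conditioning gives
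$$
E\left[2^{-\xi_{k-1}(A)}J\right]
\le\int_0^{1/3}E\left[e^{-\Lambda(A\cup D_t)/2}\right]\beta e^{-\beta a(t)}\,da(t).
$$

The expectation inside the integral equals $E\,2^{-\xi_{k-1}(A\cup D_t)}$. The induction hypothesis applies to $A\cup D_t$, and it bounds this expectation by
$$
\exp\{-\sigma_{k-1}(A)-\beta(t-a(t))\}.
$$
The terms involving $a(t)$ in the exponents cancel. Since $A$ does not involve $U_k$ or $V_k$, we obtain
$$
E\left[2^{-\xi_{k-1}(A)}J\right]
\le e^{-\sigma_{k-1}(A)}\int_0^{1/3}\beta e^{-\beta t}\,da(t)
=e^{-\sigma_{k-1}(A)}\int_A\ell_k\,d\mu.
$$
Combining this with (7), the induction hypothesis, and $1+x\le e^x$ proves (6).

Finally, the probability that $D_t$ contains no unit eligible for label $k$ is
$$
E\,e^{-\Lambda(D_t)/2}=E\,2^{-\xi_{k-1}(D_t)}\le e^{-\beta t}.
$$
This proves the lemma. □

To pass to a fixed set size, we use a result of Shapley (1962). For fixed labels and nonnegative weights, the maximum weight of a matching between labels and units is a submodular function of the set of units. That is, adding one unit cannot increase the gain from adding another.

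**Theorem 1** *If $F_1,\dots,F_m$ satisfy (2) and (3) for an integer $M$, then they are attainable with set size $9M$. Consequently, for every population and every collection of strata,*
$$
M_0\le M^*\le9M_0.
$$

*Proof* Fix bounded nonnegative costs $c_i$. By Lemma 1, it is enough to prove (4) with $N=9M$. Define
$$
H_i(y)=F_i\{c_i>y\},\qquad y_i=\inf\{y\ge0:H_i(y)<e^{-\beta/3}\}.
$$
For a set of units, let $W$ be the smallest total assignment cost when each label $i$ may also be left unassigned at cost $y_i$. Let $\omega_n=EW$ for $n$ independent units.

We first bound $EW$ for a Poisson sample with mean $9M$. Apply Lemma 2 to each pair $(F_i,c_i)$ to obtain $T_i$. Part (a) and (3) give $\sum_i\ell_i\le2M$, so Lemma 3 applies. For $0\le y<y_i$, put $t=\beta^{-1}\log\{1/H_i(y)\}$, which lies in $[0,1/3]$. By part (b), a unit with $T_i<t$ satisfies $F_i\{c_i\ge c_i(X)\}>H_i(y)$, and hence $c_i(X)\le y$. Thus, the probability that label $i$ fails to receive a unit of cost at most $y$ is at most $e^{-\beta t}=H_i(y)$. Dropping any assignment that costs more than $y_i$, we obtain
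$$
E\,\omega_{N'}\le\sum_{i=1}^m\int_0^{y_i}H_i(y)\,dy,\qquad N'\sim\mathrm{Poisson}(9M).
$$

Now $\sum_i y_i-W$ is the maximum weight of a matching with weights $(y_i-c_i(x))_+$. Shapley's result gives $\omega_{n+2}-2\omega_{n+1}+\omega_n\ge0$. By Jensen's inequality,
$$
\omega_{9M}\le E\,\omega_{N'}\le\sum_{i=1}^m\int_0^{y_i}H_i(y)\,dy. \tag{8}
$$

It remains to place the unassigned labels. In a set of $9M$ units, start from an assignment that achieves $W$, and give each unassigned label in turn its cheapest free unit. At most $m-1$ units are unavailable. Thus, label $i$ pays at most $R_i$, the $m$th smallest of $c_i(X_1),\dots,c_i(X_{9M})$. The total cost is at most $W+\sum_i(R_i-y_i)_+$.

Fix $y>y_i$, and let $q=F\{c_i>y\}$. By (2), we have $q^M\le H_i(y)<e^{-5M/6}$, so $9eq^7<9e^{-29/6}<1$. Since $m\le M$, the event $R_i>y$ requires at least $8M$ units with cost greater than $y$. Therefore,
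$$
P(R_i>y)\le\binom{9M}{M}q^{8M}\le(9eq^7)^Mq^M\le H_i(y).
$$
It follows that $E(R_i-y_i)_+\le\int_{y_i}^\infty H_i(y)\,dy$. Adding these bounds to (8) gives (4), and the theorem follows. □

For the strata of RSS and JPS, Theorem 1 can be stated in terms of complete rankings.

**Corollary 1** *Suppose that $F_1,\dots,F_m$ satisfy (1) with $M=m$. Then $F_1,\dots,F_m$, together with $8m$ copies of $F$, are the in-stratum distributions of a complete ranking of sets of size $9m$.*

*Proof* Use Theorem 1 to assign the first $m$ ranks, and assign the others at random. Since $\sum_iF_i=mF$, each of the other ranks has distribution $(9mF-mF)/(8m)=F$. □

## 4 A lower bound for the factor

We do not expect 9 to be the best constant in Theorem 1. The next result shows, however, that it is within a factor of three of the best. Let $\lambda^*=3.146\ldots$ be the larger root of $\lambda-\log\lambda=2$.

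**Theorem 2** *For every $\lambda<\lambda^*$, there are a population $F$, an integer $m$, and $m$ strata with $M_0=m$ and $M^*>\lambda m$.*

*Proof* We may assume that $\lambda>1$. Let $F$ be uniform on $h\ge2$ points, and make each point the home of $k$ labels, so that $m=hk$. Put $\varepsilon=(1-1/h)^m$. Each stratum gives probability $1-\varepsilon$ to its home and $\varepsilon/(h-1)$ to each other point.

The strata average to $F$, so (3) holds with $M=m$. If $A$ contains the home of label $i$, then $F_i(A)\ge F(A)$ because $\varepsilon/(h-1)\le1/h$. If $A$ consists of $j$ other points, then
$$
F_i(A)=\frac{\varepsilon j}{h-1}\ge\varepsilon\Big(\frac j{h-1}\Big)^m=F(A)^m.
$$
Thus, (2) also holds, and $M_0=m$.

Suppose that $M^*\le\lambda m$ for all $h$ and $k$. If exactly $k-1$ units fall on a given point, then one of its $k$ labels must be placed away from home. Hence
$$
P\{\mathrm{Binomial}(\lfloor\lambda m\rfloor,1/h)=k-1\}\le k\varepsilon.
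$$
Letting $h\to\infty$ gives $e^{-\lambda k}(\lambda k)^{k-1}/(k-1)!\le ke^{-k}$. Taking $k$th roots and letting $k\to\infty$ gives $\lambda-\log\lambda\ge2$. This is false for $1<\lambda<\lambda^*$. □

## 5 An example

The rule in Theorem 1 leaves most units without a label. One might hope instead to divide a set of $rm$ units into $m$ groups of size $r$, as with the partially rank-ordered sets of Ozturk (2011), and to obtain the strata from the groups. We show here that no fixed $r$ suffices, even when all of the constraints (1) hold.

Let $n\ge2$ be a power of 2, let $m=n^2$, and let $F$ be uniform on the $n\times n$ grid. We use the grid points as labels. Consider the random walk that moves to each adjacent grid point with probability $1/8$ and otherwise stays in place. Its transition matrix $Q$ is symmetric. Define the *grid strata* by
$$
F_i=\frac1{11}\sum_{t=0}^\infty\Big(\frac{10}{11}\Big)^tQ^t(i,\cdot).
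$$
Thus, $F_i$ is the distribution of the walk from $i$ after a geometric number of steps with mean 10. The following lemma is proved in the appendix.

**Lemma 4** *The grid strata satisfy (1) with $M=m$ for all $I$ and $A$.*

We also need the lower bound of Ajtai et al. (1984) in its dual, one-sample form (see also Ambrosio et al. 2019). There is an absolute constant $\gamma_1>0$ such that, for independent uniform points $Y_1,\dots,Y_j$ in a square of side $L$,
$$
E\sup_\phi\sum_{s=1}^j\phi(Y_s)\ge\gamma_1L\sqrt{j\log j}. \tag{9}
$$
The supremum is over all 1-Lipschitz functions with integral zero on the square.

**Theorem 3** *There is an absolute constant $\gamma>0$ with the following property. Suppose that a rule forms $m$ disjoint groups of $r\ge1$ units from a set of size $N$. Suppose that a randomly chosen unit from group $i$ has the grid distribution $F_i$ for every $i$. If $w=1-rm/N$ is the fraction of unused units, then*
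$$
N\ge\gamma\,m\log\min\{m,1/w\},
$$
*where $1/0=\infty$.*

*Proof* Let $L$ be the largest power of 2 not exceeding $\min\{n,1/w\}$. If $L=1$, then $1/w<2$, and the result follows from $N\ge m$. Otherwise, $\min\{m,1/w\}\le(2L)^2\le L^4$. It is thus enough to bound $N$ below by a constant multiple of $m\log L$.

After the groups are formed, move each unit independently to a uniform point of the unit square centered at its value. The $N$ units are now independent and uniform in a square of side $n$. Cut this square into $m/L^2$ blocks of side $L$. Let $D$ be the supremum of the sum of $\phi$ over all units, where $\phi$ is 1-Lipschitz with integral zero on each block separately.

The number of units in a block is binomial with mean $\theta=NL^2/m\ge L^2$. By the Paley–Zygmund inequality, it is at least $\theta/2\ge L$ with probability at least $1/5$. Applying (9) in each block gives, for an absolute constant $\gamma_2>0$,
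$$
ED\ge\gamma_2\frac m{L^2}L\sqrt{\theta\log L}=\gamma_2\sqrt{Nm\log L}.
$$

For an upper bound, note that every admissible $\phi$ satisfies $|\phi|\le2L$ and $\sum_i\phi(i)\le m$. If a unit in group $i$ had value $j$ and was moved to $y$, then
$$
\phi(y)-\phi(i)\le\|j-i\|+1+4L\,\mathbf 1\{i\text{ and }j\text{ are in different blocks}\}.
$$
The right side does not depend on $\phi$. The walk moves with probability at most $1/2$ at each step, so $\|j-i\|$ has mean at most 5. At most $2m/L$ grid edges join different blocks. From a uniform starting point, each step therefore changes the block with probability at most $1/(2L)$. Averaged over $i$, the indicator has mean at most $5/L$. Including the unused units, we obtain
$$
ED\le rm(1+5+1+20)+2LwN\le29N.
$$
Comparing the two bounds gives $N\ge(\gamma_2/29)^2m\log L$, as required. □

Taking $w=0$ shows that groups of size $r\ge\gamma\log m$ are necessary if every unit is used. Taking $r=1$ shows that the grid strata have $M^*\ge(1+\eta)m$ for an absolute $\eta>0$ and all large $n$. Thus, even under the full constraints (1), the factor 9 cannot be replaced by a factor that tends to 1. A related contrast between exact balance and a surplus occurs for stable allocations to Poisson points in Euclidean space (Hoffman et al. 2009).

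## 6 Conclusions and possible extensions

We have shown that the constraints of Frey and Ozturk (2011), imposed on all events, determine the required set size up to a universal factor. In fact, only two requirements matter at this level of accuracy. Each stratum must be attainable by itself, and the strata together must not demand more of any event than a set supplies on average. All other conflicts between ranks can be resolved by looking at nine times as many units.

Theorem 1 also applies to auctions with independent, identically distributed bidders who can each receive at most one item. Suppose that a symmetric interim allocation always awards each item, satisfies Border's condition for each item, and gives each type at most one item in expectation. Then the same distributions for the winners' types can be obtained exactly with nine times as many bidders.

Several questions remain open. The best factor under (2) and (3) lies between $3.146$ and $9$, and the best factor under the full constraints may be smaller. We do not know whether groups of size $O(\log m)$ always suffice when (1) holds with $M=m$ and every unit must be used. Finally, our rule comes from a separation argument and depends on the distributions. An explicit rule would be useful for simulating from prescribed models for imperfect rankings.

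## 7 Appendix: The constraints for the grid strata

We prove Lemma 4 by adapting the concave-curve argument of Lovász and Simonovits (1990). Fix an event $A$ with $l$ points. We may assume that $0<l<m$. Let $S\sim\mathrm{Binomial}(m,l/m)$, let $p_j=P(S=j)$, and put $g(i)=F_i(A)$. For $0\le y\le m$, define
$$
\Gamma(y)=\max\Big\{\sum_i h(i)g(i):0\le h\le1,\ \sum_i h(i)=y\Big\},
\qquad \Psi(y)=E\min\{y,S\}.
$$
Both functions are concave and linear between integers, and they agree at 0 and $m$. We must show that $\Gamma\le\Psi$. Fix an integer $0<k<m$, and put $v=k(m-k)/m$ and $\delta=\sqrt v/2$.

We first show that a set $I$ of $k$ grid points has $b\ge2\sqrt v$ edges to its complement. If $I$ contains no complete row or column, then every row and column that meets $I$ supplies such an edge, so $b\ge2\sqrt k$. The same argument applies to the complement. If both sets contain a complete line, then the two lines are parallel, and $b\ge n$. Since $v\le\min\{k,m-k,m/4\}$, the claim follows.

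Next, $Q\mathbf 1_I$ is the average of the two functions
$$
(2Q\mathbf 1_I-1)\mathbf 1_I
\qquad\text{and}\qquad
\mathbf 1_I+2(Q\mathbf 1_I)\mathbf 1_{I^c}.
$$
They take values in $[0,1]$, and their sums are $k-b/4$ and $k+b/4$, where $b/4\ge\delta$. By the symmetry of $Q$ and the concavity of $\Gamma$,
$$
\sum_{i\in I}Qg(i)\le\tfrac12\{\Gamma(k-\delta)+\Gamma(k+\delta)\}.
$$
Since $11g=\mathbf 1_A+10Qg$, maximizing over $I$ gives
$$
11\Gamma(k)\le\min\{k,l\}+5\{\Gamma(k-\delta)+\Gamma(k+\delta)\}. \tag{10}
$$

We now show that $\Psi$ satisfies the reverse inequality. If $k\le l$, then $\min\{k,l\}-\Psi(k)=E(k-S)_+$. The ratio $E(k-S)_+/p_k$ decreases with the binomial success probability $x$, so it is at most its value at $x=k/m$. That value is $v$, as we see by summing the identity
$$
(mx-j)p_j=(1-x)\{(j+1)p_{j+1}-jp_j\}
$$
over $j<k$. The case $k\ge l$ follows by considering $m-S$. Hence
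$$
\min\{k,l\}-\Psi(k)\le vp_k. \tag{11}
$$

For integers $1\le j\le\delta$, we also have
$$
\frac{p_{k-j}p_{k+j}}{p_k^2}
=\prod_{s=1}^j\Big(1-\frac j{k+s}\Big)\Big(1-\frac j{m-k+s}\Big)
\ge1-\frac{j^2}v\ge\frac34.
$$
Thus, $p_{k-j}+p_{k+j}\ge\sqrt3\,p_k$. Using $\sum_{j\in\mathbb Z}(\delta-|j|)_+\ge\delta^2$, we obtain
$$
2\Psi(k)-\Psi(k-\delta)-\Psi(k+\delta)
=E(\delta-|S-k|)_+
\ge\frac{\sqrt3}{2}\delta^2p_k\ge\frac{vp_k}5.
$$
Together with (11), this shows that $\Psi$ satisfies (10) with the inequality reversed.

If the maximum $\Delta$ of $\Gamma-\Psi$ were positive, it would be attained at an integer $0<k<m$. Subtracting the two inequalities at that $k$ would give $11\Delta\le10\Delta$, a contradiction. Hence $\Gamma\le\Psi$, which proves Lemma 4. □
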